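# The Hausdorff dimension of convex programs with high joint singularity degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix convex sets $C_1,C_2$ and consider the systems $x\in C_1$, $Ax+b\in C_2$. We ask how large the set of feasible data $(A,b)$ with joint singularity degree at least $d$ can be. If both sets are facially exposed, in particular if they are nice, we show that this set is countably rectifiable of codimension at least $d$. Neither closedness nor tameness is assumed. The bound is attained by a subspace and a compact nice set defined by $C^\infty$ convex inequalities. In contrast, the least possible codimension is $1+d(d-1)/2$ for nice sets definable in an o-minimal structure, and it is $1$ for arbitrary convex sets, whatever $d$ is. Finally, for closed facially exposed sets and $k\ge3$, almost every translate of a Lipschitz $k$-parameter family of data contains no feasible instance of degree above $k-1$. This is optimal even for nice sets.

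## 1 Introduction

Let $f,g$ be closed proper convex functions with domains $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^p$. The problem

$$\inf_x\ f(x)+g(Ax+b) \tag{1.1}$$

is feasible when the system

$$x\in C_1,\qquad Ax+b\in C_2 \tag{1.2}$$

has a solution. For $A=I$ and $b=0$, Lin, Liu and Lourenço [14] gave a facial reduction algorithm that restores Slater's condition by shrinking both sets. The least number of steps it needs is the *joint singularity degree*, and their extended Fenchel duals are exact once they have that many levels. The definition extends to (1.2), see Section 2, and we write $\mathcal{SD}(A,b)$.

In the worst case the degree grows with the dimension. Our question is how many instances actually need $d$ steps. That is, how large can

$$\mathcal B_d:=\{(A,b)\mid \text{(1.2) is feasible and }\mathcal{SD}(A,b)\ge d\}$$

be? The theory in [14] is designed for convex sets with no algebraic structure, and it distinguishes nice sets from the others. We answer the question in that generality.

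### 1.1 Previous works

Facial reduction is due to Borwein and Wolkowicz [6], and the singularity degree to Sturm [22]. The relation between the degree and non-exposed faces is studied in [9, 23], and longest runs of the algorithm are studied in [12].

Genericity results in conic optimization [10, 20] show that Slater's condition rarely fails. Amelunxen and Bürgisser [2] estimate the volume of tubes around the subspaces that touch a cone. These results concern the case $d=1$. For semialgebraic programs, genericity is usually proved by counting dimensions, as in [5].

For arbitrary convex bodies in $\mathbb R^N$, the closest results come from convex geometry. Anderson and Klee [3] showed that the points whose normal cone has dimension at least $d$ form a set of $\sigma$-finite $(N-d)$-dimensional measure. This gives our dimension bound when one of the two sets is a point. Larman [13] showed that the relative boundaries of the proper exposed faces have zero $(N-1)$-dimensional measure, a fact applied to nondegeneracy in [8]. Ewald, Larman and Rogers [11] bounded the set of directions of boundary segments. Our upper bound combines the Anderson–Klee argument with Minty's parametrization [18]; see [1] for both tools.

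### 1.2 Our contributions

The table gives the least Hausdorff codimension of $\mathcal B_d$ over all dimensions and all pairs $C_1,C_2$ in each class. "Definable" refers to an o-minimal structure, such as that of the semialgebraic sets. All entries are exact except the one marked as a bound.

| $C_1,C_2$ | no further assumption | definable |
|---|---|---|
| nice | $d$ | $1+d(d-1)/2$ |
| facially exposed | $d$ | at least $\lfloor (d+1)^2/4\rfloor$ |
| convex | $1$ | $d$ |

(a) For facially exposed sets, closed or not, $\mathcal B_d$ is countably rectifiable of codimension at least $d$. For closed sets and $d\ge 3$, its Hausdorff measure in codimension $d$ is zero (Theorem 3.2).

(b) Codimension $d$ is attained by nice sets defined by $C^\infty$ convex inequalities. The same construction gives codimension one if facial exposedness is dropped, or if only $b$ varies (Theorem 4.4).

(c) For comparison, we compute the definable column (Theorem 5.3). It shows that "$C^\infty$" in (b) cannot be replaced by "real analytic" for compact sets when $d\ge3$.

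(d) For closed facially exposed sets, we find the largest degree that can occur in a generic $k$-parameter family, $k\geq 3$. It is $k-1$ (Theorem 6.1).

Section 2 collects the preliminaries. Items (a) to (d) are proved in Sections 3 to 6, and Section 7 lists what remains open.

## 2 Notation and Preliminaries

The lemmas of this section are proved in Appendix A. Convex sets are nonempty, and they are closed only when we say so.

**Faces.** A face $F$ of $C$ is *exposed* if $F=C\cap\{\ell=0\}$ for an affine function $\ell\ge0$ on $C$. Following [14, Definition 4.3], $F$ is *nice* if $\sigma_F$ is the exact infimal convolution of $\sigma_C$ and $\sigma_{\operatorname{aff}F}$, where $\sigma$ denotes the support function. The set $C$ is *facially exposed*, or *nice*, if all its faces are exposed, or nice.

A closed convex set $C$ is *amenable* if, for each face $F$, an inequality

$$\operatorname{dist}(x,F)\le\kappa\operatorname{dist}(x,\operatorname{aff}F) \tag{2.1}$$

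holds on each bounded subset of $C$. Polyhedra and spectrahedra are amenable. Amenability is preserved by intersections, products and affine isomorphisms [16, Propositions 3.2 and 3.4, Corollary 3.5].

**Lemma 2.1** (Niceness as an extension property)**.**

*(i) A face $F$ of $C$ is nice if and only if every affine function that is nonnegative on $F$ agrees on $\operatorname{aff}F$ with an affine function that is nonnegative on $C$.*

*(ii) Nice convex sets are facially exposed.*

*(iii) Niceness and facial exposedness are preserved by products.*

*(iv) Compact amenable sets are nice.*

For closed cones, (ii) is due to Pataki [19] and the analogue of (iv) to Lourenço [15]. For closed sets, (ii) is [14, Corollary 6.6].

**Dimension.** We write $\mathcal H^s$ for Hausdorff measure. The *codimension* of a subset of a manifold is the dimension of the manifold minus the Hausdorff dimension of the subset. A set is *countably $s$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^s$ cover it.

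**Lemma 2.2** (Thick graphs)**.** *For each $k\ge1$ there are a compact $W\subseteq[0,1]$ and a continuous $h:W\to[0,1]^k$ whose graph has Hausdorff dimension $k+1$.*

**Runs.** Let $K\subseteq\mathbb R^N$ be convex and let $V$ be a *flat*, that is, an affine subspace, meeting $K$. Let $F\supseteq K\cap V$ be a face of $K$. A *step* from $F$ is an affine function $\ell$ that vanishes on $V$, is nonnegative on $F$, and is not identically zero on $F$. It leads to the face $F\cap\{\ell=0\}$. By proper separation, a step exists if and only if $V\cap\operatorname{ri}F=\emptyset$.

A *run* of length $d$ is a chain $K=F_0\supsetneq\dots\supsetneq F_d$ produced by successive steps. The degree $\mathcal{SD}(K,V)$ is the least length of a run that cannot be continued. This is [14, Definition 3.6] for the pair $K,V$.

For $0\le m<N$, the $m$-dimensional flats form a manifold of dimension

$$D:=(m+1)(N-m).$$

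Let $\Sigma_d(K,m)$ be the set of $m$-flats $V$ that meet $K$ and satisfy $\mathcal{SD}(K,V)\ge d$.

For (1.2) we put $\mathcal{SD}(A,b):=\mathcal{SD}(C_1\times C_2,V_{A,b})$, where $V_{A,b}$ is the graph of $x\mapsto Ax+b$. These graphs form a chart of the manifold of $n$-flats in $\mathbb R^{n+p}$. In this chart,

$$\mathcal B_d=\Sigma_d(C_1\times C_2,n),\qquad D=p(n+1). \tag{2.2}$$

**Lemma 2.3** (Pairs and flats)**.**

*(i) If $A$ is invertible and (1.2) is feasible, then $\mathcal{SD}(A,b)$ is the joint singularity degree of $AC_1+b$ and $C_2$ in the sense of [14].*

*(ii) Let $S\subseteq\Sigma_d(K,m)$ be $\sigma$-compact of codimension $c$. Let $C_1$ be an $m$-dimensional subspace of $\mathbb R^N$ and let $C_2=K$. Then $\mathcal B_d$ contains a $\sigma$-compact set of codimension at most $c$.*

*(iii) If $\pi$ is a linear surjection and $b\in\pi K$, then $\mathcal{SD}(K,\pi^{-1}(b))=\mathcal{SD}(\pi K,\{b\})$.*

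By (2.2) and Lemmas 2.1(iii) and 2.3(ii), it suffices to prove both the bounds and their sharpness for $\Sigma_d(K,m)$.

## 3 Rectifiability of the instances with long runs

Fix a convex set $K\subseteq\mathbb R^N$ and a point $c\in\operatorname{ri}K$. Let $\mathcal N$ be the set of pairs $(x,u)\in K\times\mathbb R^N$ such that $\ell:=\langle u,\cdot-x\rangle$ is nonnegative on $K$ and $\ell(c)=1$. Let $Z_d\subseteq\mathcal N$ consist of the pairs for which $K$ has exposed faces

$$K\cap\{\ell=0\}=G_1\supsetneq G_2\supsetneq\dots\supsetneq G_d\ni x. \tag{3.1}$$

The chain restricts the motion of $x$ in $d$ directions, and also the motion of $u$ in $d$ directions. These two sets of directions are in duality, so monotonicity survives in the remaining $N-d$ coordinates.

**Proposition 3.1** (Normal pairs with long chains)**.** *The set $Z_d$ is countably $(N-d)$-rectifiable.*

*Proof.* For each $(x,u)\in Z_d$, choose a chain (3.1). Choose affine functions $\varphi_i\ge0$ on $K$ exposing $G_i$, with $\varphi_1=\ell$. Choose $x_j\in G_j\setminus G_{j+1}$ for $1\le j<d$, and let $x_0:=c$. Put

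$$s_i:=\nabla\varphi_i\quad(1\le i\le d),\qquad e_j:=x_j-x\quad(0\le j<d).$$

Then $\langle s_i,e_j\rangle=\varphi_i(x_j)$ is zero for $i\le j$ and positive for $i=j+1$. Hence the $d\times d$ matrix $(\langle s_i,e_j\rangle)$ is invertible.

Fix one of the tuples $(\bar x,\bar u,\bar s,\bar e)$ so obtained. Let $Z$ be the set of pairs in $Z_d$ whose tuples lie within $\varepsilon$ of it. By the Lindelöf property, it is enough to show that $Z$ is a Lipschitz image of a subset of $\mathbb R^{N-d}$ for some $\varepsilon>0$ depending on the fixed tuple.

Take $(x,u),(x',u')\in Z$, and write $\Delta x=x'-x$ and $\Delta u=u'-u$. We have $\langle s_i,\Delta x\rangle=\varphi_i(x')\ge0$ and $\langle s_i',\Delta x\rangle=-\varphi_i'(x)\le0$. Therefore

$$|\langle\bar s_i,\Delta x\rangle|\le\varepsilon|\Delta x|. \tag{3.2}$$

Next,

$$-\langle\Delta u,\Delta x\rangle=\ell(x')+\ell'(x)\ge0. \tag{3.3}$$

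In particular $0\le\ell'(x)\le2\varepsilon|\Delta u|$. Also $\ell'(x_j)\ge\ell(x_j)$ for every $j$: both sides equal $1$ if $j=0$, and the right side is $0$ otherwise. Thus

$$\langle\Delta u,e_j\rangle=\ell'(x_j)-\ell(x_j)-\ell'(x)\ge-2\varepsilon|\Delta u|.$$

Exchanging the two pairs gives $\langle\Delta u,e_j'\rangle\le2\varepsilon|\Delta u|$. Hence

$$|\langle\Delta u,\bar e_j\rangle|\le3\varepsilon|\Delta u|. \tag{3.4}$$

Since $(\langle\bar s_i,\bar e_j\rangle)$ is invertible, the $\bar e_j$ together with a basis of $\{\bar s_1,\dots,\bar s_d\}^\perp$ form a basis of $\mathbb R^N$. Write $x=(\alpha,\xi)\in\mathbb R^d\times\mathbb R^{N-d}$ in this basis and $u=(\beta,\eta)$ in the dual basis. Put $\rho:=|\Delta x|+|\Delta u|$. By (3.2) and (3.4), there are constants $M,\mu>0$, depending only on the fixed tuple, with

$$|\Delta\alpha|+|\Delta\beta|\le M\varepsilon\rho,\qquad |\Delta\alpha|^2+|\Delta\beta|^2+|\Delta\xi|^2+|\Delta\eta|^2\ge\mu\rho^2.$$

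By (3.3), $\langle\Delta\xi,\Delta\eta\rangle\le|\Delta\alpha||\Delta\beta|$. It follows that

$$|\Delta\xi-\Delta\eta|^2\ge\mu\rho^2-(|\Delta\alpha|+|\Delta\beta|)^2\ge(\mu-M^2\varepsilon^2)\rho^2.$$

For small $\varepsilon$, the map $(x,u)\mapsto\xi-\eta$ is therefore injective on $Z$, with a Lipschitz inverse. $\square$

**Theorem 3.2** (Upper bound)**.** *Let $K\subseteq\mathbb R^N$ be convex, $0\le m<N$ and $d\ge1$.*

*(i) Consider the $m$-flats that meet $K$ and admit a run in which at least $d$ of the faces $F_1,F_2,\dots$ are exposed in $K$. They form a countably $(D-d)$-rectifiable set. In particular, $\Sigma_1(K,m)$ has codimension at least one. If $K$ is facially exposed, then $\Sigma_d(K,m)$ is countably $(D-d)$-rectifiable.*

*(ii) If $K$ is closed and facially exposed and $d\ge3$, then $\mathcal H^{D-d}(\Sigma_d(K,m))=0$.*

*Proof.* (i) Take such a flat $V$ and a point $x\in K\cap V$. The first step is positive at $c$, so we may scale it to be $\langle u,\cdot-x\rangle$ with $(x,u)\in\mathcal N$. The face $F_1$ is exposed, and $x$ belongs to every face of the run. Hence $(x,u)\in Z_d$. Moreover $V=x+L$ for an $m$-dimensional subspace $L\subseteq u^\perp$.

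The triples $(x,u,L)$ with $u\ne0$ and $L\subseteq u^\perp$ form a smooth bundle over the pairs $(x,u)$. Its fibre is a Grassmannian of dimension $m(N-1-m)=D-N$. By Proposition 3.1, the part over $Z_d$ is countably $(D-d)$-rectifiable. So is its image under the smooth map $(x,u,L)\mapsto x+L$.

(ii) We first prove the following claim.

*For each $(x,u)\in\mathcal N$, almost every $m$-dimensional $L\subseteq u^\perp$ satisfies $\mathcal{SD}(K,x+L)\le2$.*

The step $\langle u,\cdot-x\rangle$ leads to $F:=K\cap(x+u^\perp)$. If $L=u^\perp$, the run ends there. Otherwise, write $L=\ker\Lambda$ with $\Lambda:u^\perp\to\mathbb R^k$ and $k=N-1-m\ge1$. Let $T$ be the closure of the cone generated by $F-x$. We show that almost every $\Lambda$ satisfies

$$\Lambda T=\mathbb R^k\quad\text{or}\quad T\cap\ker\Lambda=\{0\}. \tag{3.5}$$

Fix coordinates on $u^\perp$. If (3.5) fails, there is a signed coordinate functional $\psi$ such that $T_\psi:=T\cap\{\psi=1\}$ satisfies $0\in\Lambda T_\psi\setminus\operatorname{int}\Lambda T_\psi$. This is a Borel condition on $\Lambda$. Replacing $\Lambda$ by $\Lambda-a\psi$, with $a\in\mathbb R^k$, translates $\Lambda T_\psi$ by $-a$. The boundary of a convex set is null, so Fubini's theorem gives (3.5) almost everywhere.

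If $\Lambda T=\mathbb R^k$, then $0\in\operatorname{int}\Lambda(F-x)=\Lambda(\operatorname{ri}F-x)$. So $x+L$ meets $\operatorname{ri}F$ and the run ends at $F$.

If $T\cap L=\{0\}$, the convex cone $T^*+L^\perp$ is dense, so it equals $\mathbb R^N$. Let $G\subseteq F$ be the face of $K$ with $x\in\operatorname{ri}G$, and let $\varphi$ expose it. Choose $s\in T^*$ with $\nabla\varphi+s\in L^\perp$. The function $\varphi+\langle s,\cdot-x\rangle$ vanishes on $x+L$ and is at least $\varphi$ on $F$. Its zero set in $F$ is a face that contains $x$ and lies in $G$, so it equals $G$. The run thus ends at $G$ after at most two steps. This proves the claim.

We next check measurability. The flats meeting $K$ form a $\sigma$-compact set. Such a flat $V$ has degree at most two exactly when there are $y\in K\cap V$, $j\in\mathbb N$ and affine functions $\ell_1,\ell_2$ vanishing on $V$ such that:

- $\ell_1\ge0$ on $K$, and $\ell_2\ge0$ on $K\cap\{\ell_1=0\}$;
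- $y+(y-y')/j\in K$ for all $y'\in K\cap\{\ell_1=\ell_2=0\}$ with $|y'-y|\le1$.

For fixed $j$, each of these two conditions fails on a $\sigma$-compact set of $(y,\ell_1,\ell_2)$. Hence the flats of degree at most two form an analytic set, and $\Sigma_3(K,m)$ is universally measurable.

Finally, cover $Z_d$ by countably many Lipschitz images of sets $S\subseteq\mathbb R^{N-d}$. Since $\mathcal N$ is closed, we may take each $S$ closed and its image in $\mathcal N$. After subdividing, the bundle in (i) is trivialized over each image by an orthonormal frame of $u^\perp$. By the claim and Fubini's theorem, the preimage of $\Sigma_3(K,m)$ is null in the product of $S$ with the Grassmannian. The locally Lipschitz images of these null sets are $\mathcal H^{D-d}$-null, and they cover $\Sigma_d(K,m)$. $\square$

Item (i) applies to every run, including the longest ones considered in [12].

## 4 Nice sets with many degenerate instances

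We now show that Theorem 3.2 is sharp. The idea is to attach a separate chain of faces to each point $w$ of a Cantor set on a parabola. By Lemma 2.2, the single number $w$ can encode a whole flat, and the chain at $w$ can be fitted to that flat. The difficulty is to keep every face nice.

### 4.1 Smooth convex functions with prescribed contact sets

We use coordinates $(y,t)\in\mathbb R\times\mathbb R^r$. The series below is in the spirit of [4].

**Lemma 4.1** (Prescribed contact)**.** *Let $\Gamma\subseteq\mathbb R\times\mathbb R^r$ be compact, and suppose that each slice $\Gamma_y:=\{t\mid(y,t)\in\Gamma\}$ is convex or empty. There is a $C^\infty$ convex function $\gamma\ge y^2$ such that $\gamma=y^2$ exactly on $\Gamma$ and $\nabla^2\gamma\succ0$ outside $\Gamma$.*

*Proof.* Let $(y_0,t_0)\notin\Gamma$. Choose an affine $\lambda$ with $\lambda(t_0)>0$ and $\lambda<0$ on $\Gamma_{y_0}$. By compactness, $\lambda(t)<M(y-y_0)^2$ on $\Gamma$ for large $M$. For small $\varepsilon>0$, the strictly convex quadratic

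$$q:=2y_0y-y_0^2+\lambda(t)/M+\varepsilon|(y-y_0,t-t_0)|^2$$

is less than $y^2$ on $\Gamma$ and greater than $y^2$ at $(y_0,t_0)$. Choose countably many such quadratics $q_j$ so that the open sets $\{q_j>y^2\}$ cover the complement of $\Gamma$.

Let $\theta$ be a $C^\infty$ convex function with $\theta=0$ on $(-\infty,0]$ and $0<\theta'\le1$ on $(0,\infty)$. Set

$$\gamma:=y^2+\sum_{j\ge1}\rho_j\,\theta(q_j-y^2).$$

Here $0<\rho_j\le2^{-j}$ decrease fast enough for the series and all its derivatives to converge locally uniformly. The contact set is $\Gamma$. With $\theta'_j:=\theta'(q_j-y^2)$, we have

$$\nabla^2\gamma\succeq\Big(1-\sum_j\rho_j\theta_j'\Big)\nabla^2(y^2)+\sum_j\rho_j\theta_j'\,\nabla^2q_j.$$

The right side is positive semidefinite, and it is positive definite outside $\Gamma$. $\square$

Let $B:=[-2,2]^{1+r}$.

**Lemma 4.2** (Amenability of the epigraph)**.** *In Lemma 4.1, suppose that $\Gamma\subseteq B$ and that every nonempty slice is the intersection of $[-2,2]^r$ with a flat. Then $E:=\{(v,z)\mid v\in B,\ z\ge\gamma(v)\}$ is amenable.*

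*Proof.* Let $F$ be a face of $E$. We verify (2.1), which is trivial if $F$ is a point.

Suppose that $F$ contains a point with $z>\gamma(v)$. Then $F$ contains a vertical ray. Being closed, it is a vertical face, so $F=E\cap(G\times\mathbb R)$ for a face $G$ of $B$ by [14, Lemma 4.7]. Given $(v,z)\in E$, the nearest point $v'$ to $v$ in $\operatorname{aff}G$ lies in $G$. If $M$ is a Lipschitz constant of $\gamma$ on $B$, then $(v',z+M|v-v'|)\in F$. This gives (2.1).

Otherwise $F$ lies in the graph of $\gamma$, and $\gamma$ is affine on the projection of each segment of $F$. By the Hessian condition, these projections lie in $\Gamma$. There $\gamma=y^2$, so $y$ has a constant value $w$ on $F$. Thus

$$F\subseteq P:=\{w\}\times\Gamma_w\times\{w^2\}\subseteq E.$$

By hypothesis, $P$ is the intersection of $B\times\mathbb R$ with a flat. Since $F=E\cap\operatorname{aff}F$, we get $F=(B\times\mathbb R)\cap\operatorname{aff}F$. Hoffman's error bound for polyhedra now gives (2.1) on $B\times\mathbb R$, which contains $E$. $\square$

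### 4.2 The construction

Let $d\ge2$ and $r:=d-1$. Let $W\subseteq[0,1]$ be compact. For $w\in W$ and $1\le i\le r$, let $c_{i,w}(y,t)$ be affine functions that depend continuously on $w$. Put $a_{i,w}(t):=c_{i,w}(w,t)$. We assume:

$$t\mapsto(a_{1,w}(t),\dots,a_{r,w}(t))\text{ is invertible, and its zero }t_w\text{ lies in }(-2,2)^r. \tag{4.1}$$

Let $\gamma_i$ be given by Lemma 4.1 for the compact set

$$\Gamma_i:=\{(w,t)\in B\mid w\in W,\ a_{i,w}(t)=0\}.$$

Let $K\subseteq\mathbb R^{2d}$ be the set of points $(y,t,z_0,\dots,z_r)$ such that

$$\begin{aligned}&(y,t)\in B,\qquad \gamma_1(y,t)\le z_0\le2,\qquad 0\le z_i\le2\quad(1\le i\le r),\\&\gamma_{i+1}(y,t)\le z_0+z_i\quad(1\le i\le r-1).\end{aligned} \tag{4.2}$$

The set $K$ is the intersection of a polyhedron with sets linearly isomorphic to $E\times\mathbb R^r$, where $E$ is as in Lemma 4.2. It is therefore compact and amenable, and hence nice. Define the flats

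$$V_w:=\{z_0=2wy-w^2,\ \ z_i=c_{i,w}(y,t)\ \ (1\le i\le r)\},\qquad V_w':=V_w\cap\{y=w\}.$$

Both contain the point $x_w:=(w,t_w,w^2,0,\dots,0)\in K$.

**Proposition 4.3** (Forced runs)**.** *For every $w\in W$, $\mathcal{SD}(K,V_w)=\mathcal{SD}(K,V_w')=d$.*

*Proof.* Put $F_0:=K$, and for $1\le k\le d$ put

$$F_k:=K\cap\{y=w,\ z_0=w^2,\ z_1=\dots=z_{k-1}=0\}.$$

By (4.2) and the choice of the $\gamma_i$, the functions $a_{i,w}$ with $i\le\min\{k,r\}$ vanish on $F_k$. In particular $F_d=\{x_w\}$.

Let $\ell_0:=z_0-2wy+w^2$ and $\ell_i:=z_i-c_{i,w}(y,t)$. These vanish on both flats. On $K$ we have $\ell_0\ge z_0-y^2+(y-w)^2$, so $\ell_0$ is a step from $F_0$ to $F_1$. For $1\le k\le r$ we have $\ell_k=z_k$ on $F_k$, so $\ell_k$ is a step from $F_k$ to $F_{k+1}$. In each case the inclusion is strict, because $z_k$ can be increased at $x_w$.

It remains to show that every step from $F_k$, $0\le k\le r$, leads to $F_{k+1}$. A step for either flat has the form

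$$\ell=\mu(y-w)+\sum_{i=0}^r\lambda_i\ell_i.$$

Each function $\gamma_i-y^2$ attains its minimum at $(w,t_w)$, so $\nabla\gamma_i(w,t_w)=(2w,0)$. Let $\tau\in\mathbb R^r$ be annihilated by the linear parts of $a_{1,w},\dots,a_{k,w}$. Starting at $x_w$, move $t$ with velocity $\tau$ and move $z_k,\dots,z_r$ with velocity $\varepsilon>0$. For a short time the point stays in $F_k$. Indeed, $\gamma_1,\dots,\gamma_k$ stay equal to $w^2$, and the other $\gamma_i$ change only to second order.

Letting $\varepsilon\to0$ and using both $\tau$ and $-\tau$, we see that $\ell$ has zero derivative along $\tau$. By (4.1), this forces $\lambda_i=0$ for all $i>k$.

If $k=0$, apply the same argument with $y$ moving with velocity $\pm1$, $z_0$ with velocity $\pm2w+\varepsilon$, and the other $z_i$ with velocity $\varepsilon$. This gives $\mu=0$. If $k\ge1$, the functions $y-w,\ell_0,\dots,\ell_{k-1}$ vanish on $F_k$. In both cases $\ell=\lambda_k\ell_k$ on $F_k$, as required. $\square$

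**Theorem 4.4** (Sharpness)**.** *Let $d\ge2$.*

*(i) There is a compact nice set $K\subseteq\mathbb R^{2d}$, defined by finitely many $C^\infty$ convex inequalities, such that $\Sigma_d(K,d)$ contains a compact set of codimension exactly $d$.*

*(ii) There are a set $K$ of the same kind and a subspace $L$ such that the vectors $b\in\mathbb R^{2d}$ with $K\cap(L+b)\neq\emptyset$ and $\mathcal{SD}(K,L+b)=d$ form a set of codimension one.*

*(iii) There is a compact convex $C\subseteq\mathbb R^{d+1}$ such that $\Sigma_d(C,0)$ contains a compact set of codimension one.*

*Proof.* (i) Take $W$ and $h$ from Lemma 2.2 with $k=r(d+1)$. This is the total number of coefficients of $r$ affine functions of $(y,t)$. Let the coefficient vector of $(c_{1,w},\dots,c_{r,w})$ be that of $(t_1,\dots,t_r)$ plus $\delta h(w)$. For small $\delta>0$, condition (4.1) holds.

The flats $V_w$ are graphs over $(y,t)$. In this chart, the map $(w,h(w))\mapsto V_w$ is bi-Lipschitz. Hence $\{V_w\mid w\in W\}$ is compact and has dimension $1+r(d+1)=d^2$. Here $D=d(d+1)$, so the codimension is $d$. Proposition 4.3 completes the proof.

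(ii) Take $W$ and $h$ from Lemma 2.2 with $k=r$, and let $c_{i,w}(y,t):=t_i+h_i(w)$. Then (4.1) holds. Define

$$\pi(y,t,z):=(y,z_0,z_1-t_1,\dots,z_r-t_r)\in\mathbb R^{d+1}.$$

Then $V'_w=\pi^{-1}(w,w^2,h(w))$. The compact set $S:=\{(w,w^2,h(w))\mid w\in W\}$ has dimension $r+1=d$. With $L:=\ker\pi$, every $b\in\pi^{-1}(S)$ has the required property by Proposition 4.3, and $\pi^{-1}(S)$ has codimension one. The codimension cannot be smaller, since $\pi b$ must lie on the boundary of $\pi K$.

(iii) Let $C:=\pi K$ in (ii). By Lemma 2.3(iii), $S\subseteq\Sigma_d(C,0)$. $\square$

Theorems 3.2 and 4.4 give the first column of the table; for $d=1$, a ball and a point suffice. Item (ii) shows that no analogue of Theorem 3.2 holds when only $b$ varies. Item (iii) shows that the dimension in Larman's theorem cannot be lowered, even for the points that need $d$ steps.

## 5 The definable case

In this section, sets are definable in a fixed o-minimal expansion of the real field [7]. Examples are the semialgebraic sets, and the subsets of a compact box defined by finitely many inequalities that are real analytic near the box.

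A definable set is a finite union of $C^1$ manifolds, so its dimension is its Hausdorff dimension. Definable maps do not increase dimension, and injective ones preserve it. A definable family with $a$-dimensional base and $b$-dimensional fibres has dimension $a+b$. All sets below are given by first-order formulas in $K$, so they are definable.

For a run $F_0,\dots,F_d$ of $(K,V)$, write

$$V_i:=V\cap\operatorname{aff}F_i,\qquad m_i:=\dim V_i.$$

**Lemma 5.1** (Cost of a run)**.** *Let $K$ be definable and convex. The $m$-flats that meet $K$ and admit a run with prescribed $m_1,\dots,m_d$ have codimension at least $\sum_{i=1}^d(1+m_i)$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial.

Consider the pairs $(x,u)$ such that $x$ minimizes $\langle u,\cdot\rangle$ on $K$. By (3.3), which does not use the normalization $\ell(c)=1$, the map $(x,u)\mapsto x-u$ is injective on them. So those with $|u|=1$ form a set of dimension at most $N-1$. Consequently, the unit vectors $u$ whose set of minimizers has dimension $e$ form a set of dimension at most $N-1-e$.

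Fix $e=\dim F_1$, and put $k:=N-1-m$ and $c':=\sum_{i\ge2}(1+m_i)$. The unit gradient $u$ of the first step determines $F_1$ and a hyperplane $H\supseteq F_1\cup V$. The remaining steps form a run of $(F_1,V_1)$ in $\operatorname{aff}F_1$. By induction, for fixed $u$, the flat $V_1$ varies in a set of dimension at most $(m_1+1)(e-m_1)-c'$.

The flats $V$ between $V_1$ and $H$ form a set of dimension $(m-m_1)k$. Since $V$ and $F_1$ both lie in $H$, we also have $e-m_1\le k$. The total dimension is thus at most

$$N-1-e+(m_1+1)(e-m_1)-c'+(m-m_1)k\ \le\ N+mk-(1+m_1)-c'.$$

Finally, $N+mk=D$. $\square$

**Lemma 5.2** (Shortest runs)**.** *Consider a run of length $d=\mathcal{SD}(K,V)$ that cannot be continued, and let $1\le i\le d-2$. If $K$ is facially exposed, then $m_i>m_{i+2}$. If $K$ is nice, then $m_i>m_{i+1}$.*

*Proof.* An affine function on $\operatorname{aff}F_i$ that vanishes on the nonempty flat $V_i$ extends to an affine function on $\mathbb R^N$ that vanishes on $V$. So it suffices to find, in each case, a function that vanishes on $V_i$ and exposes $F_{i+2}$ in $F_i$. This would shorten the run.

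If $K$ is facially exposed and $V_i=V_{i+2}$, take any function exposing $F_{i+2}$ in $K$.

If $K$ is nice and $V_i=V_{i+1}$, let $\ell$ and $\ell'$ be the steps leading to $F_{i+1}$ and $F_{i+2}$. By Lemma 2.1(i), some $\tilde\ell\ge0$ on $K$ agrees with $\ell'$ on $\operatorname{aff}F_{i+1}\supseteq V_i$. Take $\ell+\tilde\ell$. $\square$

**Theorem 5.3** (Definable sets)**.** *Let $K$ be definable and convex. The codimension of $\Sigma_d(K,m)$ is at least $d$. It is at least $\lfloor(d+1)^2/4\rfloor$ if $K$ is facially exposed, and at least $1+d(d-1)/2$ if $K$ is nice. For suitable $N$ and $m$, the first and third bounds are attained by compact semialgebraic sets.*

*Proof.* The bounds increase with $d$, so it suffices to consider flats of degree exactly $d$. In the three cases, Lemma 5.2 gives respectively

$$m_i\ge0,\qquad m_i\ge\lfloor(d-i)/2\rfloor,\qquad m_i\ge\max\{d-1-i,0\}.$$

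Summing in Lemma 5.1 gives the three bounds.

For sharpness we use a chain of the type in [22]. Let

$$K:=\{(y,z)\in\mathbb R^{d-1}\times\mathbb R^d\mid y_i^2\le z_i\le1\ (i<d),\ \ 0\le z_d\le1\}.$$

This is a compact spectrahedron, so it is nice. Take $\eta\in(-1,1)^{d-1}$ and numbers $M_{ij}$, $1\le j<i\le d$, with all $M_{j+1,j}\ne0$. Let $V$ be the common zero set of

$$\ell_i:=z_i-2\eta_iy_i+\eta_i^2-\sum_{j<i}M_{ij}(y_j-\eta_j),\qquad1\le i\le d,$$

where the terms containing $\eta_d$ are omitted. The point $x$ with $y=\eta$, $z_i=\eta_i^2$ for $i<d$, and $z_d=0$ lies in $K\cap V$.

For $k<d$, let $F_k:=K\cap\{y_j=\eta_j,\ z_j=\eta_j^2\ (j\le k)\}$, and let $F_d:=\{x\}$. Then $\ell_{k+1}$ is a step from $F_k$ to $F_{k+1}$.

Any step $\sum_i\lambda_i\ell_i$ from $F_k$ has zero derivative at $x$ along the $j$th parabola, for each $k<j<d$. This says that $\sum_{i>j}\lambda_iM_{ij}=0$, and so $\lambda_d=\dots=\lambda_{k+2}=0$. Since $\ell_1,\dots,\ell_k$ vanish on $F_k$, the step leads to $F_{k+1}$. Hence $\mathcal{SD}(K,V)=d$.

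Distinct parameters give distinct flats, and there are $d-1+d(d-1)/2$ parameters. Since $D=d^2$, the codimension is $1+d(d-1)/2$.

Finally, project $K$ along one of these flats. By Lemma 2.3(iii), we obtain a compact semialgebraic convex set in $\mathbb R^d$ with a point of degree $d$. A point has codimension $d$. $\square$

## 6 Generic families and extended duals

Fix $C_1,C_2$ and $1\le k\le D$. Let $\Phi:\mathbb R^k\to\mathbb R^{p\times n}\times\mathbb R^p$ be locally Lipschitz. A *translate* of this family is $(A_0,b_0)+\Phi(\mathbb R^k)$. Sets of translates are measured by Lebesgue measure on $(A_0,b_0)$.

**Theorem 6.1** (Generic families)**.**

*(i) Let $C_1,C_2$ be closed and facially exposed. In almost every translate, all feasible instances have degree at most $k$ if $k\le2$, and at most $k-1$ if $k\ge3$.*

*(ii) For each $k\ge3$ there are closed nice $C_1,C_2$ and a linear $\Phi$ such that a set of translates of positive measure contain a feasible instance of degree at least $k-1$.*

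*(iii) If $C_1,C_2$ are nice and definable, the bound in (i) can be replaced by $(1+\sqrt{8k-7})/2$.*

*(iv) For each $d$ there are closed convex $C_1,C_2$ and a linear $\Phi$ with $k=2$ such that a set of translates of positive measure contain a feasible instance of degree at least $d$.*

*Proof.* The translates that meet $\mathcal B_d$ form the image of $\mathcal B_d\times\mathbb R^k$ under the locally Lipschitz map $(q,\xi)\mapsto q-\Phi(\xi)$. If $\mathcal H^{D-k}(\mathcal B_d)=0$, then $\mathcal H^D(\mathcal B_d\times\mathbb R^k)=0$, so this image is null.

For (i), apply Theorem 3.2(i) with $d=k+1$ when $k\le 2$, and Theorem 3.2(ii) with $d=k$ when $k\ge3$. For (iii), apply Theorem 5.3 to any $d$ with $1+d(d-1)/2>k$.

For the other two items we use the Marstrand–Mattila projection theorem [17, Chapter 9]. It states that a Borel set $S\subseteq\mathbb R^D$ of dimension greater than $D-k$ has a projection of positive measure onto almost every $(D-k)$-dimensional subspace. Let $\Phi$ parametrize the kernel of one such projection. Then the translates meeting $S$ have positive measure.

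By Lemma 2.3(ii), Theorem 4.4(i) with $d=k-1$ supplies a set $S\subseteq\mathcal B_{k-1}$ of codimension at most $k-1$. This proves (ii). Likewise, Theorem 4.4(iii) supplies a set $S\subseteq\mathcal B_d$ of codimension one. This proves (iv). $\square$

Suppose that $f$ and $g$ in (1.1) are vertically nice and have closed domains in the same space. These domains are nice by [14, Corollary 4.9]. The extended dual of [14, Theorem 6.5] is exact for any index $i$ at least the joint singularity degree. Hence, in almost every translate of a $k$-parameter family, the single index

$$i=\max\{2,k-1\}$$

serves all feasible instances with invertible $A$, whatever the dimension.

## 7 Concluding Remarks

For arbitrary convex sets, facial exposedness already makes each step of facial reduction cost one dimension of data. Niceness, amenability and smooth constraints do not improve this bound. A quadratic cost appears when facial exposedness is combined with definability.

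We have not determined the exact least codimension for definable facially exposed sets. We also do not know whether closedness can be weakened in Theorem 3.2(ii). All our results concern feasible instances, and the corresponding question for weakly infeasible ones remains open.

## A Proofs of Section 2

*Proof of Lemma 2.1.* (i) We always have $\sigma_F(u+v)\le\sigma_C(u)+\sigma_{\operatorname{aff}F}(v)$. Also, $\sigma_{\operatorname{aff}F}(v)$ is finite exactly when $\langle v,\cdot\rangle$ is constant on $\operatorname{aff}F$.

Suppose that $F$ is nice and that $\theta-\langle s,\cdot\rangle\ge0$ on $F$. Choose $s=u+v$ with $\sigma_F(s)=\sigma_C(u)+\sigma_{\operatorname{aff}F}(v)$. Then $\theta-\sigma_{\operatorname{aff}F}(v)-\langle u,\cdot\rangle$ is the required extension.

Conversely, let $\sigma_F(s)$ be finite, and let $\theta-\langle u,\cdot\rangle$ be an extension of $\sigma_F(s)-\langle s,\cdot\rangle$. Then $\sigma_C(u)\le\theta$ and $\sigma_{\operatorname{aff}F}(s-u)=\sigma_F(s)-\theta$. So the infimal convolution is attained and equals $\sigma_F(s)$.

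(ii) By repeated proper separation, each face is the end of a chain $C=F_0\supsetneq\dots\supsetneq F_k$ in which $F_i$ is exposed in $F_{i-1}$. Extend each exposing function by (i). The sum of the extensions exposes $F_k$ in $C$.

(iii) Faces of a product are products of faces, and exposing functions can be added. An affine function that is nonnegative on $F^1\times F^2$ is a sum $\ell^1(x)+\ell^2(y)$ with $\ell^j\ge0$ on $F^j$. Apply (i) to each term.

(iv) Let $\ell\ge0$ on $F$. By (2.1), $\ell+M\operatorname{dist}(\cdot,\operatorname{aff}F)\ge0$ on $C$ for some $M$. Fenchel's duality theorem [21, Theorem 31.1] gives an affine $\psi\le M\operatorname{dist}(\cdot,\operatorname{aff}F)$ with $\ell+\psi\ge0$ on $C$. On $\operatorname{aff}F$, the function $\psi$ is a constant $\psi_0\le0$. Then $\ell+\psi-\psi_0$ is an extension as in (i). $\square$

*Proof of Lemma 2.2.* Choose the binary digits of $h_1,\dots,h_k\in[0,1]$ independently and uniformly. List all of them in one sequence $\epsilon_2,\epsilon_3,\dots$. For $j\ge2$, let the digits of $w$ in places $j^2$, $j^2+1$, $j^2+2$ be $0$, $1$, $\epsilon_j$. Choose the remaining digits of $w$ independently and uniformly.

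The set of all possible points $(w,h)$ is compact. The expansion of $w$ is never eventually constant, so $w$ determines its digits, and hence determines $h$. The set is therefore the graph of a continuous function on a compact set.

Among the first $n$ digits of the $k+1$ coordinates, at least $(k+1)n-3\sqrt n$ are independent. A set of diameter at most $2^{-n}$ meets at most $3^{k+1}$ closed dyadic cubes of side $2^{-n}$. Its probability is thus at most $3^{k+1}2^{-(k+1)n+3\sqrt n}$. The mass distribution principle gives dimension $k+1$. $\square$

*Proof of Lemma 2.3.* (i) The affine functions vanishing on $V_{A,b}$ are $(x,y)\mapsto\langle s,y-Ax-b\rangle$. Such a function is a step from $F^1\times F^2$ exactly when $s$ properly separates $AF^1+b$ from $F^2$. These two sets meet, so the separating hyperplane supports both. The step replaces each set by its intersection with that hyperplane, as in [14, Algorithm 1].

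(ii) The invertible affine maps act transitively on the $m$-flats. So $(A,b)\mapsto AC_1+b$ is a surjective submersion on them. By (i), the preimage of $S$ lies in $\mathcal B_d$. Locally, it is the product of a piece of $S$ with an open set. Hausdorff dimension is superadditive on products of Borel sets [17, Chapter 8], so its codimension is at most $c$.

(iii) This is the observation used in [9]. The affine functions vanishing on $\pi^{-1}(b)$ are the functions $\ell\circ\pi$ with $\ell(b)=0$. Hence $G\mapsto K\cap\pi^{-1}(G)$ is a bijection from the runs of $(\pi K,\{b\})$ to the runs of $(K,\pi^{-1}(b))$. $\square$
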